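# Pricing Orthoconvex Transportation Networks: A Faster Algorithm and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the most profitable price per unit length for an orthoconvex network with $k$ vertices, used by $n$ customers who follow cheapest paths in the Manhattan metric. Cardinal, Labbé, Langerman and Palop found this price in $O(nk\log n\log^3 k)$ time for rectilinear polygons. We give a deterministic $O(nk\log n+k\log k)$ algorithm that also allows edges of arbitrary slope. For rectilinear networks and polynomially bounded integer coordinates, the running time is $O(nk)$ on a word RAM. Under the Strong Exponential Time Hypothesis, even these instances cannot be solved in $O((nk)^{1-\varepsilon})$ time for any $\varepsilon>0$. Unconditionally, the profit function has $\Theta(nk)$ breakpoints in the worst case.

## 1 Introduction

A bus company that raises its fare earns more on each kilometre it sells, but it sells fewer of them: passengers board later, get off earlier, or walk the whole way. Choosing the fare is a *Stackelberg game*, in which the company commits to a price and the customers answer with their cheapest routes. Such games have been studied extensively on graphs [6, 10]. We consider the geometric version introduced by Cardinal, Labbé, Langerman and Palop [7].

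The input consists of a network $\mathcal N\subset\mathbb R^2$ and $n\ge2$ customers, the $i$th of whom travels from $s_i$ to $t_i$. Lengths are measured in the $L_1$ norm, written $|\cdot|$. Under *proportional pricing* with factor $R\in[0,1]$, a unit of length costs $R$ inside $\mathcal N$ and $1$ outside. Let $J_i(R)$ be the cost of a cheapest path for customer $i$, and let $\ell_i(R)$ be the length of that path inside $\mathcal N$. As usual, ties are broken in favour of the company. We seek a factor maximizing the profit
$$B(R)=R\sum_{i=1}^n\ell_i(R).$$

Throughout, $\mathcal N$ is a simple polygon with its interior, or a simple polygonal path, and has $k$ vertices. It is *orthoconvex*: each horizontal or vertical line that meets it does so in a single segment or point, called a *chord*. It is *rectilinear* if its edges are parallel to the axes. A rectilinear orthoconvex path is a *staircase*. Algorithms run on a real RAM unless stated otherwise.

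Cardinal et al. [7] solve the problem in $O(nk\log n\log k)$ time for staircases and in $O(nk\log n\log^3k)$ time for rectilinear orthoconvex polygons. We know of no later improvement. We keep their plan of computing the functions $J_i$ and adding them. We also build on their observation that few entrance points matter, and on their recurrence for splitting a staircase in two. For fixed $R$, the travel cost is a time distance of the kind studied in [1, 2].

Our main subproblem is related to the maximum-sum segment problem with a parameter. Bernholt, Eisenbrand and Hofmeister [5] generate linearly many candidates for such interval problems using constrained Minkowski sums, and Jo and Köppl [9] study range queries for them. Lemma 3 below is a variant of the candidate bound of [5], with a direct proof.

Section 2 reduces the possible entrances and exits to $O(k)$ points. Section 3 treats entrances and exits that are linearly ordered. Section 4 shows that a constant number of such orders suffices for the whole network. This gives the $O(nk\log n+k\log k)$ algorithm, and an $O(nk)$ word RAM algorithm for rectilinear instances with polynomially bounded integer coordinates.

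Section 5 shows that the product $nk$ is necessary up to subpolynomial factors, for every polynomial relation between $n$ and $k$, unless the Strong Exponential Time Hypothesis (SETH) fails. The reduction is from Orthogonal Vectors. It does not use the 3SUM hypothesis, which was recently refuted [3].

## 2 Bus Stops

We fix a customer $(s,t)$ with cost function $J$ and ride length $\ell$. For $p,q\in\mathcal N$, put
$$c_R(p,q)=|s-p|+R|p-q|+|q-t|.$$
We regard this as a line in the variable $R$. Piecewise linear functions are stored as sorted lists of pieces, so the sum or minimum of two of them takes linear time.

**Lemma 1** *Any two points of $\mathcal N$ are joined in $\mathcal N$ by a path that is monotone in both coordinates. Consequently,*
$$J(R)=\min\Big\{|s-t|,\ \min_{p,q\in\mathcal N}c_R(p,q)\Big\}.$$

**Proof.** Take a Euclidean shortest path in $\mathcal N$. If two of its points lie on an axis-parallel line, it follows the chord between them. Hence both coordinates are monotone along it.

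Concatenating three monotone paths now gives a route of cost at most $c_R(p,q)$. Conversely, a route that first meets $\mathcal N$ at $p$ and last meets it at $q$ costs at least $c_R(p,q)$. A route that avoids $\mathcal N$ costs at least $|s-t|$. □

For a sign vector $\alpha\in\{\pm1\}^2$, write $u\le_\alpha v$ if $\alpha_xu_x\le\alpha_xv_x$ and $\alpha_yu_y\le\alpha_yv_y$. In that case $|v-u|=\alpha\cdot(v-u)$.

Let $V$ consist of the vertices of $\mathcal N$ and the endpoints of the chords through them. Let $M_\alpha$ be the set of $\le_\alpha$-minimal elements of $V$. When $M_\alpha$ is sorted by abscissa, both coordinates are strictly monotone along it. The boundary of $\mathcal N$ consists of at most four monotone chains, so $V$ and the sorted lists $M_\alpha$ can be found in $O(k)$ time by merging and scanning.

The customer selects the contiguous sublists
$$P_\alpha=\{p\in M_\alpha:s\le_\alpha p\},\qquad Q_\beta=\{q\in M_\beta:t\le_\beta q\}.$$
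We need a few further points. Let $Z_0$ consist of $\{s,t\}\cap\mathcal N$ and the endpoints of the chords on the axis-parallel lines through $s$ and $t$. Let $Z$ consist of $Z_0$ and the endpoints of the chords through points of $Z_0$. The set $Z$ has constant size and is found in $O(k)$ time.

Write $\operatorname{box}(u,v)$ for the axis-parallel rectangle with opposite corners $u$ and $v$. The triangle inequality gives
$$c_R(p',q)\le c_R(p,q)-(1-R)|p-p'|\qquad\text{for }p'\in\operatorname{box}(s,p),\tag{1}$$
and the symmetric inequality holds for the exit.

**Lemma 2** *In Lemma 1 it suffices to take $p\in Z\cup\bigcup_\alpha P_\alpha$ and $q\in Z\cup\bigcup_\beta Q_\beta$.*

**Proof.** By continuity we may assume $0<R<1$. We may also assume $J(R)<|s-t|$. The optimal pairs form a compact subset of $\mathbb R^4$. Let $(p,q)$ be the lexicographically smallest one, and note that $p\ne q$. By symmetry it is enough to treat $p$.

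By (1), $p$ is the only point of $\mathcal N$ in $\operatorname{box}(s,p)$. If $p$ shares a coordinate with $s$, this implies $p\in Z_0$. So suppose $p\notin Z_0$. Then $s\le_\alpha p$ holds strictly in both coordinates for some $\alpha$. Moreover, $p$ is $\le_\alpha$-minimal in $\mathcal N$, since a monotone path from $p$ to a smaller point would begin inside $\operatorname{box}(s,p)$. It remains to show that $p\in V\cup Z$.

Suppose $p$ is not a vertex. By minimality, it lies in the relative interior of an edge that is neither horizontal nor vertical. If $p$ shares no coordinate with $q$, the cost is locally affine as $p$ slides along this edge. By optimality it is constant, which contradicts the lexicographic choice. So $p$ and $q$ share exactly one coordinate.

If $q$ is neither a vertex nor in $Z_0$, then by the same reasoning it lies inside a slanted edge and shares no coordinate with $t$. We can then slide both points while keeping their common coordinate equal, and reach the same contradiction. Thus $q$ is a vertex or belongs to $Z_0$. The point $p$ lies on a chord through $q$, and is an endpoint of that chord by minimality. □

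In particular, $J$ is concave and piecewise linear. The cost of any fixed route is a line on or above $J$, whose slope is the length of the route inside $\mathcal N$. A route that is optimal in the interior of a piece is optimal on the whole closed piece. Hence, for $R>0$, *$\ell(R)$ is the left derivative of $J$ at $R$*. It follows that $B$ attains its maximum at $R=1$ or at a breakpoint of some $J_i$.

## 3 One-Way Lines

Consider a sequence of linear functions on $[0,1]$, each labelled as an *entrance* or an *exit*. We call it *regular* if, along the sequence, the values of the entrances at $R=1$ are nonincreasing and those of the exits are nondecreasing. Every subsequence of a regular sequence is regular. The *trip function* of the sequence is
$$H(R)=\min\{f(R)+g(R):\text{ the entrance }f\text{ precedes the exit }g\},$$
where an empty minimum is $+\infty$.

**Lemma 3** *Given a regular sequence of length $m$, we can list in $O(m)$ time at most $m$ of the sums $f+g$ whose lower envelope is $H$.*

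**Proof.** Call an entrance *active* at $R$ if no earlier entrance has a smaller value there. Call an exit active at $R$ if no later exit has a smaller value there. By regularity, every item is active at $1$. The values of $R$ at which an item is active are described by linear inequalities, so they form an interval $[\theta,1]$. We call $\theta$ the *threshold* of the item.

To find the thresholds, scan the entrances in order, keeping their lower envelope on a stack. A new entrance replaces the envelope on $[\theta,1]$. This pops some pieces, shortens at most one, and pushes one, so the scan takes $O(m)$ time. The exits are handled in reverse order.

Now fix $R$ and choose an optimal pair $(f,g)$ whose positions are as close as possible. Both items are active, since otherwise the pair could be improved. No item strictly between them is active, since it could replace $f$ or $g$ and give a closer optimal pair. Thus all thresholds strictly between them exceed $R\ge\max\{\theta_f,\theta_g\}$.

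If $\theta_f\ge\theta_g$, then $g$ is the first item after $f$ with threshold at most $\theta_f$. Otherwise, $f$ is the last item before $g$ with threshold at most $\theta_g$. So each item nominates at most one partner, independently of $R$. Two standard stack scans find all these partners in $O(m)$ time. We keep the pairs in which an entrance precedes an exit. □

The listed lines need not be sorted by slope. The next lemma avoids sorting them separately for every customer.

**Lemma 4** *A regular sequence of length $m$ can be preprocessed in $O(m\log m)$ time to answer the following query in $O(m)$ time: given a range of consecutive entrances and a range of consecutive exits, return the trip function of the subsequence they form.*

**Proof.** The *summary* of a subsequence is the triple $(F,G,H)$, where $F$ and $G$ are the lower envelopes of its entrances and of its exits, and $H$ is its trip function. By Lemma 3, the size of the summary is linear in the length of the subsequence. The summary of a concatenation is
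$$\big(\min\{F_1,F_2\},\ \min\{G_1,G_2\},\ \min\{H_1,H_2,F_1+G_2\}\big),\tag{2}$$
and is computed in linear time. We store the summaries of all dyadic intervals of positions, at a cost of $O(m)$ per level.

Any interval is a concatenation of dyadic intervals whose lengths first increase and then decrease geometrically. We apply (2) from both ends towards the middle. Every intermediate summary has size linear in the length it covers, so the total time is a geometric sum, which is $O(m)$.

The two query ranges cut the sequence into at most five intervals. In each interval, either all entrances are selected or none is, and likewise for exits. We compute the five summaries. Where entrances are not selected we replace $F$ and $H$ by $+\infty$, and where exits are not selected we do so for $G$ and $H$. We then combine the summaries by (2). □

## 4 Manhattan Fares

The term $|p-q|$ couples an entrance and an exit through two comparisons, one for each coordinate. We show that either one comparison implies the other, or the best pair does not depend on $R$.

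**Lemma 5** *For each customer, we can list in $O(k)$ time a set of $O(k)$ lines whose lower envelope on $[0,1]$ is $J$. After $O(k\log k)$ preprocessing of $\mathcal N$, the function $J$ itself can be computed in $O(k)$ time.*

**Proof.** We cover the pairs of Lemma 2 by a constant number of families. The function $J$ is the minimum of their envelopes and the constant $|s-t|$. Pairs with $p=q$ are never needed, and only $O(1)$ pairs have both points in $Z$.

*Pairs with one point in $Z$.* Fix $p\in Z$ and let $q$ range over $Q_\beta$; the other case is symmetric. The list $Q_\beta$ splits into at most three runs, on each of which $p\le_\sigma q$ for a fixed $\sigma$. On such a run, the part of $c_R(p,q)$ that depends on $q$ is $(\beta+R\sigma)\cdot q$.

If $\sigma=\pm\beta$, a point minimizing $\beta\cdot q$ is best for every $R$. Otherwise, $\sigma\cdot q$ is monotone along the run. The lines are then sorted by slope, and a Graham scan gives their envelope in linear time.

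*The remaining pairs.* Fix $\alpha,\beta,\sigma$, and consider the pairs $p\in P_\alpha$, $q\in Q_\beta$ with $p\le_\sigma q$. If $\sigma=-\alpha$ or $\sigma=\beta$, minimality forces $p=q$, so we discard these cases. Reflect the axes so that $\sigma=(1,1)$. We have
$$c_R(p,q)=f_p(R)+g_q(R)-\alpha\cdot s-\beta\cdot t,$$
where $f_p(R)=(\alpha-R\sigma)\cdot p$ and $g_q(R)=(\beta+R\sigma)\cdot q$.

Suppose first that $\alpha=(1,1)$ and $\beta=(-1,-1)$. Then $f_p+g_q=-(1-R)\,\sigma\cdot(q-p)$, so a single pair is best for every $R$. Along both lists, the ordinate decreases as the abscissa increases. For each $p$, the points $q\ge_\sigma p$ therefore form a window of $Q_\beta$, and both ends of this window advance with $p$. A sliding-window maximum of $\sigma\cdot q$ finds the best pair in $O(k)$ time.

In every other case, at least one of $\alpha,\beta$ is $(1,-1)$ or $(-1,1)$. After exchanging the axes if necessary, $\alpha=(1,-1)$ or $\beta=(-1,1)$. We claim that
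$$p\le_\sigma q\iff p_y\le q_y\qquad(p\in M_\alpha,\ q\in M_\beta).\tag{3}$$
Indeed, if $p_y\le q_y$ and $p_x>q_x$, then $q\le_{(1,-1)}p$ and $p\le_{(-1,1)}q$. One of these relations contradicts minimality.

Merge $M_\alpha$ and $M_\beta$ by increasing ordinate, placing points of $M_\alpha$ first in a tie. Use the functions $f_p$ as entrances and the functions $g_q$ as exits. By (3), $f_p$ precedes $g_q$ exactly when $p\le_\sigma q$.

This sequence is regular. If $\alpha=(1,1)$, then $f_p(1)=0$ for all $p$. Otherwise, both coordinates increase along $M_\alpha$, and $f_p(1)$ is $-2p_x$ or $-2p_y$, according to $\alpha$. Similarly, either $g_q(1)=0$ for all $q$, or both coordinates increase along $M_\beta$ and $g_q(1)$ is $2q_x$ or $2q_y$.

The sequence does not depend on the customer, who only selects the ranges $P_\alpha$ and $Q_\beta$. Applying Lemma 3 to the selected subsequence proves the first assertion. Preprocessing each of the $O(1)$ sequences by Lemma 4 proves the second. □

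**Theorem 6** *For an orthoconvex polygon or polygonal path with $k$ vertices and edges of arbitrary slope, an optimal pricing factor for $n$ customers under the $L_1$ distance can be found in $O(nk\log n+k\log k)$ time.*

**Proof.** Lemma 5 gives all the functions $J_i$, each with $O(k)$ pieces, in $O(nk+k\log k)$ time. We merge their $n$ sorted lists of breakpoints in $O(nk\log n)$ time. A scan that maintains the sum of the left derivatives then evaluates $B$ at every breakpoint and at $R=1$. □

**Theorem 7** *If, in addition, $\mathcal N$ is rectilinear and all input coordinates are integers of absolute value $(nk)^{O(1)}$, an optimal pricing factor can be found exactly in $O(nk)$ time on a word RAM.*

**Proof.** All points of $V$ and of the sets $Z$ are integral. The first assertion of Lemma 5 gives $O(nk)$ lines in total, with integer coefficients in $[0,U]$ for some $U=(nk)^{O(1)}$. One radix sort orders them by customer and slope. All the envelopes $J_i$ are then computed in linear time.

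Every breakpoint $r$ is a fraction with denominator at most $U$. Distinct breakpoints differ by at least $U^{-2}$, so a second radix sort, with keys $\lfloor U^2r\rfloor$, orders them correctly. We finish as in Theorem 6. All numbers involved have $O(\log(nk))$ bits. □

For real inputs and constant $k$, a standard argument shows that the factor $\log n$ is needed in the algebraic computation tree model. Let $\mathcal N$ be a horizontal unit segment. Given $r_1,\dots,r_n\in[0,1]$, place $s_i$ and $t_i$ at distance $(1-r_i)/2$ below its ends. Then $B(R)=R\cdot\#\{i:r_i\ge R\}$. The conditions $\max B\le1$ and $\sum_ir_i=\sum_{j=1}^n1/j$ hold together exactly for the $n!$ permutations of $(1,1/2,\dots,1/n)$. Deciding membership in a set with $n!$ components takes $\Omega(n\log n)$ steps [4].

## 5 Undecided Commuters

In the *Orthogonal Vectors* problem, we are given $u_1,\dots,u_a$ and $v_0,\dots,v_{b-1}$ in $\{0,1\}^d$, and ask whether $u_i\cdot v_j=0$ for some $i,j$. SETH implies that, for every $\varepsilon>0$, there is a $c$ such that the case $a=b=N$, $d=c\log N$ cannot be solved in $O(N^{2-\varepsilon})$ time [8, 11].

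We encode this problem with $ad+1$ customers and $O(bd)$ vertices. All but one of the customers switch back and forth between two parts of the network as $R$ grows, and the vectors slightly shift the prices at which they switch. The last customer takes a long ride whose growing revenue offsets the losses caused by the switches. The shifts then decide where the profit is largest.

Put
$$T=16ad,\qquad W=bT,\qquad\delta=\frac1{10W^2}.$$
For $R<1$ we use two increasing reparametrizations, $\lambda$ and $\rho$, defined by
$$\lambda=\frac{1+R}{1-R}=9+\delta\rho.$$
For each coordinate $h\in\{1,\dots,d\}$, write $\bar u_{ih}=1-u_i[h]$ and $\bar v_{jh}=1-v_j[h]$, and define
$$\varphi_h(\rho)=\max_{0\le j<b}\min\{\rho-jT-\bar v_{jh},\ (j+1)T-\rho\},\qquad z_{ih}=4d(2i-1)+\bar u_{ih}.$$
The function $\varphi_h$ is a zigzag with slopes $\pm1$. Its *peaks* are at $jT+(T+\bar v_{jh})/2$ for $0\le j<b$, and have height at least $(T-1)/2$. Its *valleys* are at $jT+\bar v_{jh}/2$ for $1\le j<b$, and have height at most $0$. Since $0<z_{ih}\le T/2-3$, the equation $\varphi_h(\rho)=z_{ih}$ has exactly $2b$ solutions:
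$$jT+4d(2i-1)+\bar u_{ih}+\bar v_{jh}\quad\text{and}\quad(j+1)T-4d(2i-1)-\bar u_{ih}\qquad(0\le j<b).\tag{4}$$
We call them the *switches* of $(i,h)$.

We now build a staircase $S$ that runs rightwards and downwards. A *step* $(y,r)$ is a vertical edge of length $y$ followed by a horizontal edge of length $yr$. The gadget for coordinate $h$ has three consecutive parts:

1. The *first block* is a horizontal edge of length $100b+1$, a step $(1,10)$, and a step $(2,9+\delta\pi)$ for each peak $\pi$ of $\varphi_h$, in decreasing order of $\pi$.
2. The *separator* is a vertical edge of length $50b$.
3. The *second block* is a horizontal edge of length $100b-1+\delta W$, a step $(2,10)$, and a step $(2,9+\delta\omega)$ for each valley $\omega$ of $\varphi_h$, in decreasing order of $\omega$.

A gadget has width at most $251b$ and height at most $55b$. The staircase $S$ consists of the $d$ gadgets, each followed by a vertical unit edge, and a final horizontal edge of length $50/\delta$. The network is
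$$\mathcal N=S+[0,\eta]^2,\qquad\eta\in\{0,\delta\}.$$
It is a staircase for $\eta=0$ and a rectilinear orthoconvex polygon for $\eta=\delta$.

Let $S_{ih}$ be the subpath that starts on the first edge of gadget $h$, at distance $100b+\delta z_{ih}$ from the right end of that edge, and stops at the end of the gadget. *Commuter* $(i,h)$ travels from the lower left corner of the bounding box of $S_{ih}$ to its upper right corner shifted by $(\eta,\eta)$.

The last customer, the *tourist*, travels between the two points at distance $5/\delta-W/2$ below the ends of the final edge of $S$. By (1), the tourist either rides along this whole edge or does not ride. The former happens exactly when $R\le R_1=4/5+\delta W/50$.

**Lemma 8** *For every $R>0$, a commuter rides a length of at most $307b$. For $8\le\lambda\le10$, the cost function of commuter $(i,h)$ is a constant minus $(1-R)G_{ih}(\lambda)$, where $G_{ih}$ is piecewise linear and $0\le G_{ih}\le251b$. The slope of $G_{ih}$ in $\lambda$ starts at $-(2b+1)$, increases by $1$ at each switch of $(i,h)$, and changes nowhere else.*

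**Proof.** Let $s,t$ be the commuter's endpoints. Take $w\in\mathcal N$, say $w\in p+[0,\eta]^2$ with $p\in S$. Then $\operatorname{box}(s,w)$ meets $S_{ih}$. Indeed, it contains $p$ if $p\in S_{ih}$, the first point of $S_{ih}$ if $p$ comes earlier, and the last point if $p$ comes later. By (1) and symmetry, we need only consider entrances $p$ and exits $q+(\eta,\eta)$ with $p,q\in S_{ih}$. The corresponding slopes are at most $306b+2\eta$, which proves the first assertion.

Put $\xi=q+(\eta,\eta)-p$. The cost of this pair is
$$|s-t|-(1-R)\big(\min\{\xi_x,\lambda\xi_x\}+\min\{\xi_y,\lambda\xi_y\}\big).\tag{5}$$
Let $X$ and $Y$ be the width and height of the subpath between $p$ and $q$. If $q$ follows $p$, the sum of the two minima is at most $X-\lambda Y+(1+\lambda)\eta$, with equality when $Y\ge\eta$. If $q$ precedes $p$, it is at most $Y-\lambda X+(1+\lambda)\eta\le55b+(1+\lambda)\eta$.

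We maximize the *gain* $X-\lambda Y$ over the subpaths of $S_{ih}$, for $8\le\lambda\le10$. A subpath containing the separator has gain at most $251b-400b<0$. One that begins or ends inside the separator can be trimmed. So we may stay within one block.

Extending a subpath back to the start of its block in $S_{ih}$ cannot lower the gain. This is because the initial edge has length at least $99b$, whereas all vertical edges of the block together cost at most $10(2b+1)\le30b$. A step $(y,r)$ contributes $y(r-\lambda)$, and stopping inside it is no better than stopping at one of its ends. Since $r$ decreases along the block, an optimal prefix takes exactly the steps with $r\ge\lambda$.

The best gains in the two blocks are therefore $g_1+\delta z_{ih}$ and $g_2$, where
$$g_1=100b+(10-\lambda)+2\delta\sum_\pi(\pi-\rho)^+,$$
$$g_2=100b-1+\delta W+2(10-\lambda)+2\delta\sum_\omega(\omega-\rho)^+,$$
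and $x^+=\max\{x,0\}$. Both gains exceed $55b$ and are attained with $Y\ge1\ge\eta$. Since $(1-R)(1+\lambda)=2$, formula (5) gives
$$J=|s-t|-2\eta-(1-R)G_{ih},\qquad G_{ih}=\max\{g_1+\delta z_{ih},\,g_2\}.$$
The bound $251b$ holds because a gain never exceeds the width of the gadget.

Finally, $g_2-g_1=\delta\varphi_h(\rho)$: both sides equal $\delta(W-\rho)$ after the last peak, and their slopes change by the same amounts at the same places. Thus $g_2$ is the strictly larger term at every peak, where $g_1$ bends. Likewise, $g_1+\delta z_{ih}$ is strictly larger at every valley, where $g_2$ bends. So $G_{ih}$ bends only at the switches, where the two slopes differ by $1$. Before the first switch it equals $g_1+\delta z_{ih}$, whose slope there is $-(2b+1)$. □

By (4), the switches of all commuters fall into $2ab$ *clusters*, centred at $4d(2m+1)$ for $0\le m<2ab$. Cluster $m$ has one switch for each coordinate $h$, at an offset $e_{mh}\in\{-1,0,1,2\}$ from its centre. Put $\mu_m=\min_he_{mh}$.

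For $m=2aj+i-1$ with $1\le i\le a$, the offsets are $\bar u_{ih}+\bar v_{jh}$. Hence $\mu_m\ge1$ exactly when $u_i\cdot v_j=0$. All other clusters have $\mu_m\le0$.

**Lemma 9** *If an orthogonal pair exists, then every maximizer of $B$ has $\rho\in(8dm,8d(m+1))$ for some $m$ with $\mu_m\ge1$.*

**Proof.** Let $C(\rho)$ count the switches smaller than $\rho$, with multiplicity, and put $D(\rho)=\rho-8C(\rho)$. We first show that $B$ is close to a constant plus $D$.

Let $\Gamma=\sum_{i,h}G_{ih}$ and $Y_0=(2b+1)ad$. For $8\le\lambda\le10$ we have $0\le\Gamma\le16W$, and the slopes of $\Gamma$ lie in $[-Y_0,0]$, where $Y_0\le W/5$. Take left derivatives in Lemma 8, using $(1-R)\,d\lambda/dR=\lambda+1$ and $R(\lambda+1)=\lambda-1$. This shows that, for $8<\lambda\le10$, the commuters together pay
$$R\,\Gamma(\lambda)+(\lambda-1)\big(Y_0-C(\rho)\big).$$

The price $R_1$ corresponds to $\rho_1=W/(1-\delta W/10)\in[W,W+1]$. For $0\le\rho\le\rho_1$, adding the tourist's payment $50R/\delta$ gives
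$$B=\frac{40}{\delta}+\frac{\rho}{1+\delta\rho/10}+R\,\Gamma(\lambda)+(8+\delta\rho)\big(Y_0-C(\rho)\big).$$
Let $B_0=40/\delta+\frac45\Gamma(9)+8Y_0$ be the value at $\rho=0$. In this range we have $\rho\le2W$ and $0\le R-4/5\le\delta\rho/50$, so
$$|B-B_0-D(\rho)|\le\frac{\delta\rho^2}{10}+\frac{\delta\rho}{50}\cdot16W+2\delta\rho Y_0\le\delta\rho W\le\frac15.\tag{6}$$

Outside this range, $B\le B_0$. To see this, note that the commuters never pay more than $307abd<20W$ in total. This settles the case $R>R_1$. For $\lambda\le8$ we have $R\le7/9$, so $B<39/\delta+20W<B_0$. For $8<\lambda\le9$ all ride lengths are constant, so $B$ increases to $B_0$.

It remains to maximize $D$. For $\rho=4d(2m+1)+e$ with $|e|\le4d$,
$$D(\rho)=4d+e-8\cdot\#\{h:e_{mh}<e\}.$$
This equals $4d+e$ for $e\le\mu_m$. It is at most $4d-6$ for $\mu_m<e\le2$, and at most $0$ for $e>2$. On $[W,\rho_1]$ we have $D(\rho)=\rho-W\le1$.

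If an orthogonal pair exists, $D$ attains the value $4d+1$. By (6), a maximizer of $B$ then lies in the range $0\le\rho\le\rho_1$ and satisfies $D\ge4d+3/5$. This forces $3/5\le e\le\mu_m\le 2$ in some cluster $m$. □

**Theorem 10** *Fix $\gamma>0$ and $\varepsilon>0$. Unless SETH fails, no word RAM algorithm finds an optimal pricing factor in $O((nk)^{1-\varepsilon})$ time on instances with $n=\Theta(k^\gamma)$. This holds both for staircases and for rectilinear orthoconvex polygons, with integer coordinates of absolute value $O((nk)^4)$.*

**Proof.** The construction takes $O((a+b)d)$ time. All its coordinates are multiples of $\delta$ of magnitude $O(1/\delta)$. Scaling by $1/\delta$ preserves the optimal factors and gives integers of magnitude $O(W^4)=O((nk)^4)$.

Given an optimal factor, we compute $m=\lfloor\rho/(8d)\rfloor$. If $m=2aj+i-1$ for valid indices $i,j$, we test whether $u_i\cdot v_j=0$. In all other cases we answer no. By Lemma 9, this decides Orthogonal Vectors.

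Now take two sets of $N$ vectors of dimension $c\log N$. Put $b=\lfloor N^{\min\{1,1/\gamma\}}\rfloor$ and $a=\lceil b^\gamma\rceil$. Split the sets into groups of sizes $a$ and $b$, repeating vectors to fill the last groups. Apply the construction to each of the $O(N^2/(ab))$ pairs of groups.

To obtain $n=\Theta(k^\gamma)$, add customers with $s=t$ and prepend unit steps to $S$. This changes no payment and increases $n$ and $k$ by polylogarithmic factors only. The assumed algorithm would solve the original instance in time
$$N^2\left(\frac1a+\frac1b+(ab)^{-\varepsilon}\right)\log^{O(1)}N=O(N^{2-\varepsilon'}),$$
where $\varepsilon'>0$ does not depend on $c$. This contradicts SETH. □

The construction also determines the size of the profit function, without any hypothesis.

**Theorem 11** *For orthoconvex networks with $k$ vertices and $n$ customers under the $L_1$ distance, the worst-case number of breakpoints of $B$ is $\Theta(nk)$. Staircases attain this bound.*

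**Proof.** The upper bound follows from Lemma 5. For the lower bound, take $d=1$ and $\eta=0$, so that $n=a+1$ and $k=\Theta(b)$. The total ride length drops at each of the $2ab$ distinct switches. □

## References

[1] M. Abellanas, F. Hurtado, V. Sacristán, C. Icking, L. Ma, R. Klein, E. Langetepe, and B. Palop. Voronoi diagram for services neighboring a highway. *Inform. Process. Lett.*, 86:283–288, 2003.

[2] O. Aichholzer, F. Aurenhammer, and B. Palop. Quickest paths, straight skeletons, and the city Voronoi diagram. *Discrete Comput. Geom.*, 31(1):17–35, 2004.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. 15th ACM Symposium on Theory of Computing*, pages 80–86, 1983.

[5] T. Bernholt, F. Eisenbrand, and T. Hofmeister. Constrained Minkowski sums: a geometric framework for solving interval problems in computational biology efficiently. *Discrete Comput. Geom.*, 42:22–36, 2009.

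[6] P. Briest, M. Hoefer, and P. Krysta. Stackelberg network pricing games. arXiv:0802.2841, 2008.

[7] J. Cardinal, M. Labbé, S. Langerman, and B. Palop. Pricing of geometric transportation networks. In *Proc. 17th Canadian Conference on Computational Geometry*, 2005. Journal version in *Internat. J. Comput. Geom. Appl.*, 19, 2009. Bounds are quoted from the conference version.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63(4):512–530, 2001.

[9] S. Jo and D. Köppl. Indexing range maximum-sum segment queries with offsets. arXiv:2607.18739, 2026.

[10] M. Labbé, P. Marcotte, and G. Savard. A bilevel model of taxation and its application to optimal highway pricing. *Management Science*, 44(12):1608–1622, 1998.

[11] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348:357–365, 2005.
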